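# Empirical Bayes Estimation for $L_1$ Regularization: A Short Proof for the One-Parameter Lasso Model

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Yoshida and Watanabe determined when the empirical Bayes estimator of the regularization parameter in the one-parameter lasso model is finite, and proved its uniqueness and an upper bound. We give a short proof of their full theorem by elementary calculus. The derivative of the marginal likelihood is the Laplace transform of a function that changes sign at most once. This gives the threshold and the uniqueness, and one exact derivative then gives the existence and the upper bound. The argument also extends to the group lasso of any group size under a whitened design.

**key words:** *lasso regression, empirical Bayes, marginal likelihood, unimodality, rule of signs*

## 1. Introduction

The lasso [1] is the posterior mode under a Laplace prior, whose rate acts as the regularization parameter. The empirical Bayes method selects this rate by maximizing the marginal likelihood. The selected rate may be infinite, which removes the coefficient from the model, an effect known as automatic relevance determination [2].

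Yoshida and Watanabe [3] solved this maximization problem for the one-parameter lasso model. Their proof writes the marginal likelihood in terms of error functions, factors and differentiates its derivative twice, and follows the resulting signs through four ranges of the data. They later applied the same technique to the group lasso of group size three, referring to [3] for size one [4]. We know of no other proof of the theorem of [3].

In this paper, we prove the theorem by examining signs before integrating. Passing from one sign change of a function to at most one zero of its Laplace transform is a classical step. It belongs to Laguerre's extension of Descartes' rule of signs [5], [6, Part V], and is the simplest case of the variation-diminishing property [7]. Yu [8] used that property in a similar spirit to obtain a short proof of unimodality for normal variance-mean mixtures. Our contribution is to apply the idea to the lasso marginal likelihood, and to find an identity through which the same sign change also yields the upper bound. Every step is proved directly, so none of the cited results is assumed.

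Section 2 fixes the notation, and Sect. 3 contains the theorem and its complete proof. Section 4 compares the proof with the earlier one and gives an extension. Section 5 concludes the paper.

## 2. One-Parameter Lasso Model

Let $x^n=(x_1,\dots,x_n)$ be independent observations from $\mathcal N(w,1)$, and give $w\in\mathbb R$ the Laplace prior with rate $\lambda>0$:

$$
p(x|w)=\frac{1}{\sqrt{2\pi}}e^{-(x-w)^2/2},\qquad p(w|\lambda)=\frac{\lambda}{2}e^{-\lambda|w|}. \tag{1}
$$

The marginal likelihood is

$$
Z(\lambda)=\int_{-\infty}^{\infty}p(w|\lambda)\prod_{i=1}^n p(x_i|w)\,dw, \tag{2}
$$

and its maximizer $\hat\lambda$ is the empirical Bayes estimator. We write $\hat\lambda=\infty$ when the supremum is approached only as $\lambda\to\infty$. The sample mean is denoted by $\overline x$.

## 3. Empirical Bayes Estimator

In this section, we state and prove Theorem 1 of [3], including the unimodality of $Z$ established there. The statement involves the function

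$$
\operatorname{erfcx}(z)\equiv\frac{2}{\sqrt\pi}e^{z^2}\int_z^\infty e^{-t^2}dt.
$$

**Theorem 1 (Yoshida and Watanabe [3]):** If $|\overline x|\le1/\sqrt n$, then $Z$ is strictly increasing and $\hat\lambda=\infty$. If $|\overline x|>1/\sqrt n$, then the equation

$$
\begin{aligned}
&\left(\frac{\lambda^2}{n}-\overline x\lambda+1\right)\operatorname{erfcx}\left\{\sqrt{\frac n2}\left(\frac\lambda n-\overline x\right)\right\}\\
&\quad+\left(\frac{\lambda^2}{n}+\overline x\lambda+1\right)\operatorname{erfcx}\left\{\sqrt{\frac n2}\left(\frac\lambda n+\overline x\right)\right\}=2\sqrt{\frac{2}{n\pi}}\,\lambda
\end{aligned} \tag{3}
$$

has exactly one positive solution $\lambda^*$. In this case, $Z$ strictly increases up to $\lambda^*$ and strictly decreases afterwards, so that $\hat\lambda=\lambda^*$ is the unique maximizer, and

$$
0<\lambda^*<\frac{2}{\sqrt{\overline x^2-\frac1n}}. \tag{4}
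$$

(Proof of Theorem 1)

Put

$$
s=\frac{\lambda}{\sqrt n},\qquad y=\sqrt n\,|\overline x|, \tag{5}
$$

and define

$$
g(t)\equiv e^{-t^2/2}\cosh(yt),\qquad F(s)\equiv s\int_0^\infty e^{-st}g(t)\,dt. \tag{6}
$$

The function $g$ and its derivatives decay faster than any exponential. Hence $F$ is smooth on $\mathbb R$, we may differentiate under the integral sign, and all boundary terms at $t=\infty$ vanish. The first lemma translates the problem into this notation.

**Lemma 1:** We have $Z(\lambda)=CF(s)$ with $C>0$ independent of $\lambda$, and (3) is equivalent to $F'(s)=0$.

(Proof of Lemma 1)

The product in (2) equals $Ce^{n\overline xw-nw^2/2}$ with $C=\prod_i p(x_i|0)$. Pairing $w$ with $-w$ and substituting $t=\sqrt n\,w$ gives $Z=CF$. Next, let

$$
R(z)\equiv\int_0^\infty e^{-zt-t^2/2}dt=\sqrt{\frac\pi2}\operatorname{erfcx}\left(\frac z{\sqrt2}\right).
$$

Since $2F(s)=s\{R(s-y)+R(s+y)\}$ and $R'(z)=zR(z)-1$,

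$$
2F'(s)=(s^2-ys+1)R(s-y)+(s^2+ys+1)R(s+y)-2s.
$$

By (5), this is $\sqrt{\pi/2}$ times the difference between the two sides of (3), which are even in $\overline x$. □

The second lemma determines the sign of $F'$.

**Lemma 2:** If $0\le y\le1$, then $F'>0$. If $y>1$ and $a\equiv\sqrt{y^2-1}$, then $F'$ has exactly one zero $s^*$, changes from positive to negative there, and $0<s^*<2/a$.

(Proof of Lemma 2)

Integration by parts gives $F(s)=1+\int_0^\infty e^{-st}g'(t)\,dt$. Therefore,

$$
F'(s)=\int_0^\infty e^{-st}k(t)\,dt,\qquad k(t)\equiv-tg'(t)=t\,g(t)\{t-y\tanh(yt)\}. \tag{7}
$$

If $y\le1$, then $y\tanh(yt)\le\tanh t<t$ for $t>0$, and hence $F'>0$.

Let $y>1$. The function $t-y\tanh(yt)$ is strictly convex on $[0,\infty)$, starts from $0$ with slope $1-y^2<0$, and tends to $\infty$. Thus there is $t_0>0$ such that

$$
k(t)\text{ has the sign of }t-t_0\quad\text{for all }t>0. \tag{8}
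$$

It follows that $e^{st_0}F'(s)$ is strictly decreasing, because

$$
\frac{d}{ds}\left\{e^{st_0}F'(s)\right\}=-\int_0^\infty(t-t_0)\,e^{-s(t-t_0)}k(t)\,dt<0. \tag{9}
$$

By (6), $F'(0)=\int_0^\infty g(t)\,dt>0$. It only remains to show that $F'(2/a)<0$.

Fix $s=2/a$, and let

$$
u(t)\equiv(1+st)e^{-st},\qquad v(t)\equiv t(t+a)^2e^{-st}.
$$

Direct differentiation, with $sa=2$ used for $v'$, gives

$$
u'=-s^2te^{-st},\qquad v'=(a^2-t^2)u,\qquad g''=(a^2-t^2)g-2tg'.
$$

The terms containing $g$ therefore cancel in the derivative of $ug'-vg$, leaving

$$
(ug'-vg)'=(u'-2tu-v)g'=q(t)\,e^{-st}k(t), \tag{10}
$$

where $q(t)\equiv s^2+2(1+st)+(t+a)^2$ is positive and strictly increasing on $[0,\infty)$. Since $g'(0)=v(0)=0$, the integral of (10) over $[0,\infty)$ is zero. Hence, by (7) and (8),

$$
q(t_0)F'(s)=-\int_0^\infty\{q(t)-q(t_0)\}\,e^{-st}k(t)\,dt<0.
$$

This proves the lemma. □

By (5), the condition $y\le1$ means $|\overline x|\le1/\sqrt n$. For $y>1$, set $\lambda^*=\sqrt n\,s^*$, so that $0<s^*<2/a$ becomes (4). The two lemmas now give all the assertions of the theorem. □

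## 4. Discussion

In this section, we compare the proof with that of [3] and describe what else it yields. Nothing below is needed for Theorem 1.

### 4.1 Comparison with the Earlier Proof

The proof in [3, Appendix A] introduces five polynomials and four auxiliary functions in order to remove the two error functions one at a time. It divides by a quartic polynomial that may vanish. For this reason, the range $y>1$ is split into three cases, and two of them require separate sign checks at singular points.

The proof of Lemma 2 has no division of this kind and no case distinction beyond the one in the statement. It needs no inequality or limit for the error function, which appears only to identify (3) with $F'(s)=0$. The existence of $\lambda^*$ and its upper bound both come from the single inequality $F'(2/a)<0$.

The proof also explains the constant $2$ in (4). The function $u$ is chosen so that $u'$ is a multiple of the kernel $te^{-st}$ that multiplies $g'$ in (7). The cancellation in (10) then forces $v'=(a^2-t^2)u$. Such a $v$ can vanish at both $0$ and $\infty$ exactly when

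$$
\int_0^\infty(a^2-t^2)u(t)\,dt=\frac2s\left(a^2-\frac4{s^2}\right)=0,
$$

that is, when $s=2/a$.

### 4.2 More General Case

Consider the group lasso model [9] with a single group $\boldsymbol w\in\mathbb R^m$. The response is $\boldsymbol z\sim\mathcal N(\Phi\boldsymbol w,I)$, the design satisfies $\Phi^{\mathsf T}\Phi=nI$, and the prior density is a constant multiple of $\lambda^me^{-\lambda\|\boldsymbol w\|}$, where $\|\cdot\|$ is the Euclidean norm. Put $\boldsymbol y=\Phi^{\mathsf T}\boldsymbol z/\sqrt n$, $y=\|\boldsymbol y\|$ and $s=\lambda/\sqrt n$. After rescaling $\boldsymbol w$ by $\sqrt n$, the marginal likelihood is

$$
Z_m(\lambda)\propto s^m\int_{\mathbb R^m}\exp\left(\boldsymbol y^{\mathsf T}\boldsymbol w-\frac12\|\boldsymbol w\|^2-s\|\boldsymbol w\|\right)d\boldsymbol w. \tag{11}
$$

**Theorem 2:** Let $m\ge1$. If $y^2\le m$, then $Z_m$ is strictly increasing. If $y^2>m$, then $Z_m'$ has exactly one positive zero $\lambda^*$, changes from positive to negative there, and

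$$
\sqrt{\frac{m^2n}{y^2-m}}<\lambda^*<\sqrt{\frac{m(m+3)n}{y^2-m}}. \tag{12}
$$

We prove this theorem in the Appendix. Apart from the lower bound, it was obtained for $m=1$ and $m=3$ in [4, Theorem 1 and Proposition 4], where the upper bound already appears in this form.

For the model (1), the lower bound in (12) is $1/\sqrt{\overline x^2-1/n}$. This is the estimator $\hat\lambda_{\mathrm{LVA}}$ of the local variational approximation found in [3, Theorem 3]. Thus $\hat\lambda_{\mathrm{LVA}}<\hat\lambda<2\hat\lambda_{\mathrm{LVA}}$ whenever $|\overline x|>1/\sqrt n$. In [3], the first of these inequalities was shown asymptotically and observed numerically.

## 5. Conclusion

We derived the theorem of Yoshida and Watanabe from one sign change, (8), and one exact derivative, (10). The threshold, the unimodality and the strict upper bound were all recovered. Since the sign analysis does not use a closed form of the marginal likelihood, it carries over to the whitened group lasso of every group size.

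## Appendix: Proof of Theorem 2

Let $h(t)$ be the average of $e^{t\boldsymbol y^{\mathsf T}\boldsymbol\theta}$ over unit vectors $\boldsymbol\theta\in\mathbb R^m$, and put $g(t)\equiv e^{-t^2/2}h(t)$ and $c\equiv y^2-m$. The function $g$ is positive and even, and it decays faster than any exponential together with its derivatives.

The function $h(\|\boldsymbol w\|)$ is the average of $e^{\boldsymbol y^{\mathsf T}\boldsymbol w}$ over orthogonal transformations of $\boldsymbol w$. It is therefore an eigenfunction of the Laplacian with eigenvalue $y^2$, so that $h''+(m-1)h'/t=y^2h$. In terms of $g$,

$$
g''+\left(\frac{m-1}{t}+2t\right)g'=(c-t^2)g,\qquad g'(0)=0. \tag{A·1}
$$

In polar coordinates, (11) is a positive multiple of $F(s)\equiv s^m\int_0^\infty t^{m-1}e^{-st}g\,dt$. Differentiating and then integrating by parts, we get $F'(s)=s^{m-1}K(s)$, where

$$
K(s)\equiv\int_0^\infty(m-st)t^{m-1}e^{-st}g\,dt=\int_0^\infty e^{-st}k\,dt,\qquad k\equiv-t^mg'. \tag{A·2}
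$$

By (A·1), the function $G\equiv t^{m-1}e^{t^2}g'$ satisfies $G(0)=0$ and $G'=t^{m-1}e^{t^2}(c-t^2)g$. If $c\le0$, then $G<0$ for $t>0$. Hence $K>0$, which proves the first assertion.

Let $c>0$. Then $G$ strictly increases up to $\sqrt c$ and strictly decreases afterwards. It must become negative, since $g(0)=1$ and $g(t)\to0$ as $t\to\infty$. Thus (8) holds for some $t_0>0$, and $e^{st_0}K(s)$ is strictly decreasing as in (9). Moreover, $K(0)>0$ by the first integral in (A·2).

(i) *Existence and upper bound.* Fix $s=\sqrt{m(m+3)/c}$, and let

$$
u\equiv t^{m-1}(1+st)e^{-st},\qquad v\equiv t^m\left\{t^2+\frac{m+3}{s^2}(1+st)\right\}e^{-st}.
$$

Then $u'-(m-1)u/t=-s^2t^me^{-st}$ and $v'=(c-t^2)u$. Together with (A·1), these give

$$
(ug'-vg)'=q\,e^{-st}k,\qquad q(t)\equiv s^2+t^2+\left(2+\frac{m+3}{s^2}\right)(1+st).
$$

The left side integrates to zero, and $q$ is positive and strictly increasing on $[0,\infty)$. Hence

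$$
q(t_0)K(s)=-\int_0^\infty\{q(t)-q(t_0)\}e^{-st}k\,dt<0.
$$

Thus $K$ has exactly one zero $s^*$, changes from positive to negative there, and $0<s^*<\sqrt{m(m+3)/c}$.

(ii) *Lower bound.* Now take $s=s^*$ and $\rho\equiv t^{m-1}e^{-st}$. By (A·1),

$$
(\rho g')'=(c-t^2)\rho g+\left(2+\frac st\right)e^{-st}k.
$$

Integrating, and using $K(s)=0$ and (8), we obtain

$$
\int_0^\infty(c-t^2)\rho g\,dt=s\int_0^\infty\left(\frac1{t_0}-\frac1t\right)e^{-st}k\,dt>0.
$$

The probability density on $(0,\infty)$ proportional to $\rho g$ therefore has second moment less than $c$. Its mean is $m/s^*$ by (A·2), so $(m/s^*)^2<c$. Setting $\lambda^*=\sqrt n\,s^*$ gives (12). □
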